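# Optimality of Multi-Objective Decoding by a Single Transfer of Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective decoding (MOD) combines language models that were aligned to different rewards, without further training. Its key theorem, due to Shi et al., says that the decoded response is a most likely one under the reference policy among all responses above some threshold of weighted reward. The existing proof first solves each alignment problem by Lagrange multipliers and then works with the resulting closed forms. Here we give a **two-paragraph proof that solves no alignment problem**. It uses one fact: moving probability from one response to another cannot improve an optimal policy. The proof needs no multiplier, normalization factor or preliminary lemma, and it treats finite and countably infinite response sets alike. It also shows exactly where the barrier assumption enters.

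## 1 Introduction

A language model is commonly aligned by maximizing a reward minus a divergence from a reference policy [1, 2]. When there are several rewards, users weigh them differently, and training a model for every weighting is expensive. MOD [3] trains one base policy per reward and decodes from a weighted mean of their predictions.

The main guarantee for MOD is the *key theorem* of Shi et al. [3, Theorem 1, stated formally as Theorem 5]. Its proof rests on a closed form for every base policy, obtained by Lagrange multipliers. That derivation requires knowing that the optimum has full support, and it needs further justification when there are infinitely many responses. It also introduces normalization factors that appear neither in the algorithm nor in the theorem.

The theorem only ever compares two responses, which suggests the question: *can it be proved by looking at two responses at a time?* We show that it can. The tool is the classical exchange argument behind Gibbs' lemma in resource allocation [4, 5]. Table 1 compares the result with the existing proof, which is the only earlier one we know.

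**Table 1.** What each proof uses. The second row is the first with its closed-form lemma supplied by the fuller derivation that it cites.

| Proof | Optimization tool | Zero probabilities | Auxiliary objects |
|---|---|---|---|
| Shi et al. [3] | Lagrange multipliers | exclusion asserted from the barrier | normalizers $Z_i$, link function $g_x$ |
| [3] with Wang et al. [2] | KKT conditions | complementary slackness | the above, and a multiplier per response |
| This paper | one derivative in one variable | excluded by the same derivative | none |

**Contributions.**

- We prove the key theorem in full from a single inequality. The inequality shows both that the decoding rule is well defined and that its output is optimal. See Section 3.
- We show what the same inequality gives under weaker assumptions. Without a barrier, the guarantee survives if the base policies all support the decoded response, and it can fail otherwise. With inexact base policies and KL regularization, it holds up to an additive error. See Section 4, which the main proof does not use.

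## 2 Preliminaries

**Multi-objective rewards.** As in [3], policies are optimized separately at each prompt, so we fix a prompt and omit it from the notation. The response set $\mathcal Y$ is finite or countable, and the reference policy $\pi_{\rm ref}$ is positive on it. There are rewards $\mathcal R_1,\dots,\mathcal R_M:\mathcal Y\to\mathbb R$ and weights $w_i\ge0$ with $\sum_i w_i=1$. Write $r=\sum_i w_i\mathcal R_i$.

**Barrier functions.** Let $f:[0,\infty)\to(-\infty,+\infty]$ be convex and finite on $(0,\infty)$, with $f(1)=0$. If $f$ is given only on $(0,\infty)$, extend it to $0$ by its limit. We call $f$ *regular* if it has a continuous, strictly increasing derivative on $(0,\infty)$.

Let $f'(0)$ denote the right derivative at $0$, taken to be $-\infty$ if $f(0)=+\infty$. Then $f$ is a *barrier function* if it has no finite derivative at $0$, that is, if $f'(0)=-\infty$. The *strong-barrier functions* of [3] are the continuously differentiable, strongly convex barrier functions. Each of them is regular.

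**Base policies.** Given $\beta>0$, the base policy $\pi_i$ attains the finite maximum of

$$
J_i(\pi)=\sum_{y\in\mathcal Y}\left[\pi(y)\,\mathcal R_i(y)-\beta\,\pi_{\rm ref}(y)\,f\!\left(\frac{\pi(y)}{\pi_{\rm ref}(y)}\right)\right]\tag{1}
$$

over probability distributions $\pi$ on $\mathcal Y$. Write $u_i=\pi_i/\pi_{\rm ref}$.

**The decoding rule.** MOD selects a response maximizing $\pi_{\rm ref}(y)\,m(y)$, where

$$
m(y)=(f')^{-1}\Big(\sum_{i=1}^M w_i\,f'\big(u_i(y)\big)\Big).\tag{2}
$$

If $f$ is regular and the $u_i(y)$ are positive, the intermediate value theorem shows that $m(y)$ exists and lies between the least and the greatest of them. For $f(t)=t\log t$, the score $\pi_{\rm ref}\,m$ equals $\prod_i\pi_i^{w_i}$.

## 3 Proposed Proof: A Single Transfer of Mass

### 3.1 Warm-up: the route through closed forms

For comparison, the argument in [3] has four steps.

1. Apply Lagrange multipliers to (1), relying on the barrier to discard the constraints $\pi(y)\ge0$.
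2. Obtain $\pi_i=\pi_{\rm ref}\,(f')^{-1}(\mathcal R_i/\beta-Z_i)$ for a normalizer $Z_i$, and invert this to express $\mathcal R_i$ through $\pi_i$.
3. Build from the normalizers an increasing function $g_x$ with $m=g_x\circ r$.
4. Show that a response with larger reference probability and no smaller reward would have a larger score.

We keep the final comparison and its choice of threshold. All that it needs is an upper bound on a difference of two rewards, and one derivative provides that bound in place of steps 1–3.

### 3.2 Main proof

**Theorem 1 (Key theorem of [3]).** *Let $f$ be a regular barrier function, for example any strong-barrier function. Then every maximizer $y^\star$ of $\pi_{\rm ref}(y)\,m(y)$ is an optimal solution of*

$$
\max_{y\in\mathcal Y}\ \pi_{\rm ref}(y)\quad\text{subject to}\quad r(y)\ge C,
$$

*where $C=r(y^\star)$.*

*Proof.* Take responses $a\ne b$ with $\pi_i(a)>0$, and move a small mass $t>0$ from $a$ to $b$ in $\pi_i$. This changes just two terms of (1) and cannot increase their sum. The right derivative at $t=0$ is therefore at most zero, which reads

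$$
\mathcal R_i(b)-\mathcal R_i(a)\ \le\ \beta\big[f'(u_i(b))-f'(u_i(a))\big].\tag{3}
$$

Since $f'(0)=-\infty$, this forces $\pi_i(b)>0$. So every $\pi_i$ has full support, and $m$ is well defined and positive.

Now let $\pi_{\rm ref}(y)>\pi_{\rm ref}(y^\star)$. Then $m(y)<m(y^\star)$, because $y^\star$ maximizes $\pi_{\rm ref}\,m$. Averaging (3) with weights $w_i$, for $a=y^\star$ and $b=y$, gives

$$
r(y)-r(y^\star)\ \le\ \beta\big[f'(m(y))-f'(m(y^\star))\big]\ <\ 0 .
$$

Thus every response more likely than $y^\star$ is infeasible, while $y^\star$ is feasible. $\square$

**Remark 1 (The derivative at the boundary).** If $\pi_i(b)=0$ and $f(0)$ is finite, the penalty at $b$ has difference quotient $\beta\,(f(s)-f(0))/s$ with $s=t/\pi_{\rm ref}(b)$. This tends to $\beta f'(0)$ by definition, so (3) includes that case. If $f(0)=+\infty$, finiteness of $J_i(\pi_i)$ already excludes $\pi_i(b)=0$. No infinite series is differentiated.

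**Remark 2 (Existence of a maximizer).** We have $0<\pi_{\rm ref}\,m\le\max_i\pi_i\le\sum_i\pi_i$. The score is therefore positive and summable, so it attains its maximum even when $\mathcal Y$ is infinite.

**Remark 3 (Strong convexity).** The function $t\log t$ is a regular barrier function, but it is not strongly convex on $(0,\infty)$, since its second derivative tends to zero. Assuming only regularity makes the statement cover this principal example. The argument in [3] does not need the extra curvature either.

## 4 Theoretical Analysis

This section follows (3) beyond the assumptions of Theorem 1. The proofs are in Appendix A.

### 4.1 Role of the barrier function

The second paragraph of the proof only takes mass away from $y^\star$. The barrier ensures that there is mass to take.

**Proposition 2.** *Let $f$ be regular with $f'(0)$ finite, so that (2) is defined at every response.*

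*(i) If a maximizer $y^\star$ of $\pi_{\rm ref}\,m$ satisfies $\pi_i(y^\star)>0$ whenever $w_i>0$, then the conclusion of Theorem 1 holds for $y^\star$.*

*(ii) There is an instance with two responses and two objectives in which the unique maximizer of $\pi_{\rm ref}\,m$ is optimal for no threshold $C$.*

**Remark 4 (Interpretation).** Among regular $f$, the guarantee holds in all instances exactly when $f$ is a barrier function. For other regularizers, such as $f(t)=(t-1)^2$, part (i) gives a sufficient condition that can be checked without knowing the rewards. Part (ii) is a counterpart for decoded responses of [3, Theorem 3], which concerns sampling policies and also uses point-mass base policies.

### 4.2 Sub-optimality error propagation

Because (3) is used only as an inequality, an error in it passes directly to the conclusion.

**Proposition 3.** *Let $f(t)=t\log t$, and let $p_i$ maximize $J_i$. Suppose that the policies $\pi_i$ used for decoding satisfy $|\log\pi_i(y)-\log p_i(y)|\le\mathcal L$ for all $i$ and $y$. If $y^\star$ maximizes $\prod_i\pi_i^{w_i}$, then every $y$ with $\pi_{\rm ref}(y)>\pi_{\rm ref}(y^\star)$ has*

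$$
r(y)<r(y^\star)+2\beta\mathcal L .
$$

## 5 Related Work

**Closed forms for regularized policies.** DPO [1] expresses the reward through the optimal KL-regularized policy. Belousov and Peters [6] derive the optimal policy for $f$-divergences and note that a barrier prevents zero probabilities. Wang et al. [2] obtain the corresponding reward formula from the KKT conditions, and Shi et al. [3] build on it. Recent analyses also work with a normalized closed form [7, 8]. Pipano et al. [9] characterize when the reward formula is valid without assuming convexity, relating it to full support of the optimizers and to the condition $f'(0^+)=-\infty$. Inequality (3) is a one-sided, pairwise form of this known first-order condition.

**Exchange arguments.** Gibbs' lemma says that at a maximizer of a separable differentiable sum over a simplex, the marginal gains agree on the support and are no larger off it. See Danskin [4], and Patriksson [5] for the history of such allocation problems. Transferring mass between two coordinates is the classical way to see this, and we claim no novelty for the device. Our contribution is the observation that one transfer can replace the whole closed-form development behind the MOD guarantee.

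**Multi-objective decoding.** The decoding rule, the theorem and the choice $C=r(y^\star)$ are due to Shi et al. [3], the closest earlier work. Taking the threshold to be the level that a maximizer attains goes back at least to Everett [10].

## 6 Conclusion

The key theorem of MOD follows from one transfer of mass and the monotonicity of $f'$. The result has the same limits as the original. It concerns policies optimized over all distributions and a maximization over whole responses, so it does not cover greedy token-level decoding. The threshold is determined by the decoded response and cannot be prescribed in advance.

## References

[1] R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning and C. Finn. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[2] C. Wang, Y. Jiang, C. Yang, H. Liu and Y. Chen. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. ICLR, 2024. arXiv:2309.16240.

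[3] R. Shi, Y. Chen, Y. Hu, A. Liu, H. Hajishirzi, N. A. Smith and S. S. Du. Decoding-time language model alignment with multiple objectives. arXiv:2406.18853, 2024.

[4] J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems.* Springer, 1967.

[5] M. Patriksson. A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research*, 185(1):1–46, 2008.

[6] B. Belousov and J. Peters. $f$-Divergence constrained policy improvement. arXiv:1801.00056, 2018.

[7] D. Wu, C. Shi, J. Yang and C. Shen. $f$-Divergence regularized RLHF: Two tales of sampling and unified analyses. arXiv:2605.06977, 2026.

[8] B. Latham and M. Moharrami. Offline constrained RLHF with multiple preference oracles. arXiv:2604.00200, 2026.

[9] I. Pipano, S. Sabach, K. Asadi and M. Ghavamzadeh. Displacement-resistant extensions of DPO with nonconvex $f$-divergences. arXiv:2602.06788, 2026.

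[10] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 2

Since $f$ is convex and $f'(0)$ is finite, $f'$ is continuous and strictly increasing on $[0,\infty)$. Hence $m$ is defined everywhere.

(i) Discard the indices with $w_i=0$. Then $m(y^\star)\ge\min_i u_i(y^\star)>0$. The derivation of (3) requires only $\pi_i(a)>0$, so it is valid for $a=y^\star$. The second paragraph of the proof of Theorem 1 now applies unchanged.

(ii) Let $\mathcal Y=\{a,b\}$, $\pi_{\rm ref}=(1/3,\,2/3)$, $\beta=1$ and $w=(1-\varepsilon,\,\varepsilon)$ with $0<\varepsilon<1$. Put $K=f'(3)-f'(0)>0$ and

$$
\mathcal R_1=(K,\,0),\qquad \mathcal R_2=(0,\,K/\varepsilon).
$$

Every likelihood ratio lies in $[0,3]$, so moving mass changes the penalty at rate at most $K$. Moving mass toward the rewarded response therefore never decreases $J_i$, and $\pi_1=(1,0)$ and $\pi_2=(0,1)$ are optimal.

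As $\varepsilon\to0$, formula (2) gives $m(a)\to3$ and $m(b)\to0$. So $a$ is the unique maximizer of the score for small $\varepsilon$. However,

$$
r(b)=K>(1-\varepsilon)K=r(a)\qquad\text{and}\qquad\pi_{\rm ref}(b)>\pi_{\rm ref}(a).
$$

Whenever $a$ is feasible, $b$ is feasible and strictly better. $\square$

### A.2 Proof of Proposition 3

Inequality (3) holds for the exact optimizers $p_i$, with $f'(t)=1+\log t$. Replacing $p_i$ by $\pi_i$ changes each of its two logarithms by at most $\mathcal L$. Hence, with $u_i=\pi_i/\pi_{\rm ref}$,

$$
\mathcal R_i(y)-\mathcal R_i(y^\star)\le\beta\big[\log u_i(y)-\log u_i(y^\star)\big]+2\beta\mathcal L .
$$

Here $m=\prod_i u_i^{w_i}$, and $\pi_{\rm ref}(y)>\pi_{\rm ref}(y^\star)$ again gives $m(y)<m(y^\star)$. Averaging with weights $w_i$ yields

$$
r(y)-r(y^\star)\le\beta\log\frac{m(y)}{m(y^\star)}+2\beta\mathcal L<2\beta\mathcal L.\qquad\square
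$$
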